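\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{\normalfont\scshape Example}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sd}{sd}
\allowdisplaybreaks

\begin{document}

\title{A Sharp $1/e$ Bound for Records of Stationary Sequences with an Extremal Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a strictly stationary sequence with a continuous marginal distribution and an extremal index $\theta\in(0,1]$, we show that the probability $p_n$ of a record at time $n$ satisfies $\liminf np_n\ge 1/e$. If Leadbetter's condition $D(u_n)$ also holds, one level at a time, then with probability tending to one there are at least $(1/e-\varepsilon)\log n$ records up to time $n$.
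Our main result is that the constant is optimal even without any dependence at a single level. We construct a stationary ergodic sequence without ties whose exceedances of each fixed level are exactly independent, and for which $p_n=n^{-1}(1-1/n)^{n-1}$ for all $n\ge2$. This is the least value possible for such a sequence, and its number of records is almost surely asymptotic to $e^{-1}\log n$.
We then prove that, under Leadbetter's condition and for each $\theta\in(0,1]$, the possible limits of $np_n$ are precisely the points of $[1/e,\infty]$.
Finally, over stationary Gaussian sequences whose correlations at nonzero lags are less than one, we find the exact infimum of the expected number of records up to time $n$. It equals $\frac12\log_2n+O(1)$.
\end{abstract}

\section{Introduction}

Let $\{X_n,n\ge1\}$ be a strictly stationary sequence of random variables (rvs) whose marginal distribution function (df) $F$ is continuous, and put $M_n:=\max(X_1,\dots,X_n)$. A record occurs at time $n\ge2$ when $X_n>M_{n-1}$, and by convention at time $1$. We write $R_n$ for the indicator of this event, and
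\[
p_n:=\Pr(R_n=1),\qquad N_n:=R_1+\dots+R_n .
\]
For independent and identically distributed (iid) rvs, $p_n=1/n$ and $N_n/\log n\to1$ almost surely (R\'enyi 1962; see also Arnold et al.\ 1998).

For dependent rvs, the record times are known to behave asymptotically as in the iid case for Gaussian sequences with rapidly decaying correlations (Haiman 1987; Haiman and Puri 1993), and for sequences without clustering that satisfy a mixing condition at several levels jointly (Leadbetter et al.\ 1983, Sections 5.7 and 5.8). Haiman et al.\ (1998) treat $1$-dependent sequences. Basrak et al.\ (2018) obtain a compound Poisson limit for the record times of weakly dependent regularly varying sequences. The assumptions of all these results control the joint behavior of the exceedances of different levels.

The classical theory of maxima needs less. It uses Leadbetter's condition $D(u_n)$ at one level at a time, and it summarizes the dependence by the extremal index $\theta$. Falk, Khorrami and Padoan (2018) asked what these assumptions imply for records. Their Theorem 2.11 states that $np_n\to1/\theta$, and that a record at time $n$ has the same limit distribution as $M_n$. The argument given there replaces conditioning on $X_n=u$ by conditioning on $X_n\le u$, and the statement does not hold in general. For $\theta<1$ this is suggested by Basrak et al.\ (2018), where the limit depends on the order of the values within a cluster. Here we determine exactly which record rates the assumptions allow.

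We first prove that every sequence with an extremal index $\theta\in(0,1]$ satisfies
\begin{equation}\label{eq:intro1}
\liminf_{n\to\infty}np_n\ge 1/e .
\end{equation}
This inequality is elementary, and the constant arises as the maximum of $te^{-t}$, as it does in best-choice problems (e.g., Gnedin 2007). If $np_n\to1/e$, then the limit distribution of a record is uniquely determined, and it is not that of the maximum. Under the additional condition $D(u_n)$ we show that $\Pr(N_n\ge(1/e-\varepsilon)\log n)\to1$ for each $\varepsilon>0$. The decorrelation between different levels that this requires is obtained from stationarity.

Our main result, Theorem \ref{th:main}, shows that \eqref{eq:intro1} cannot be improved even under complete independence at each single level. Call a sequence \emph{levelwise independent} if, for each fixed $u$, the events $\{X_i>u\}$ are independent. Its maximum over any given set of times, each of its order statistics, and its point process of exceedances of any one level are then distributed exactly as for iid rvs. Dependent sequences of this kind arise from the multi-type exclusion process (Ferrari and Martin 2007; Amir et al.\ 2011). We construct a stationary, ergodic, levelwise independent sequence without ties such that
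\begin{equation}\label{eq:intro2}
p_n=\frac1n\Big(1-\frac1n\Big)^{n-1}\quad\text{for all }n\ge2,
\qquad
\frac{N_n}{\log n}\to\frac1e\quad\text{a.s.}
\end{equation}
No levelwise independent sequence has a smaller $p_n$ for any $n$. Thus one sequence minimizes all the record probabilities simultaneously. We are not aware of an earlier sharp bound for records under single-level assumptions.

We go on to show that, for every $\theta\in(0,1]$, each point of $[1/e,\infty]$ is the limit of $np_n$ for some sequence that satisfies $D(u_n)$ and has extremal index $\theta$. Ergodicity is not required in this statement, and our examples with $\theta<1$ have ties. Hence \eqref{eq:intro1} is the only restriction on the limit, whatever the extremal index.

Our last result concerns a second question of Falk et al.\ (2018), the expected number of records of a stationary Gaussian sequence. When the correlations at nonzero lags are less than one, we prove that $\E(N_n)\ge(k+1)/2+n/2^{k+1}$ for $2^k\le n\le2^{k+1}$, and that this is the exact infimum. In particular, the case of a finite expected total number of records in their Proposition 2.6 does not occur.

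Section \ref{sec:prelim} fixes the notation and gives a covariance lemma. Section \ref{sec:levelwise} contains the construction behind \eqref{eq:intro2}. Section \ref{sec:asymptotic} proves the general lower bounds and identifies all possible limits. Gaussian sequences are treated in Section \ref{sec:gauss}.

\section{Sequences with an Extremal Index}

\subsection{Notation and preliminary results}\label{sec:prelim}

Stationary always means strictly stationary, and $F$ is always continuous. When convenient we extend a stationary sequence to the index set $\Z$. A sequence has \emph{no ties} if $\Pr(X_i=X_j)=0$ for $i\ne j$. Put
\[
U_i:=1-F(X_i),\qquad V_n:=\min(U_1,\dots,U_n).
\]
Each $U_i$ is uniform on $(0,1)$, and almost surely $X_i>X_j$ if and only if $U_i<U_j$. Conversely, a stationary sequence of uniform rvs yields a sequence with any prescribed continuous df through $X_i=F^{-1}(1-U_i)$. We may therefore work with the $U_i$, for which $R_n=\indic(U_n<V_{n-1})$.

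For $n\ge2$ and $q\ge0$ define
\[
E_n(q):=\{U_n\le q<V_{n-1}\}.
\]
This event involves a single level, and
\begin{equation}\label{eq:En}
E_n(q)\subset\{R_n=1\},\qquad \Pr(E_n(q))=\Pr(V_{n-1}>q)-\Pr(V_n>q).
\end{equation}
By stationarity, $\Pr(R_n=1,U_n\in B)$ is nonincreasing in $n$ for each Borel set $B$.

The sequence has \emph{extremal index} $\theta\in(0,1]$ if $\Pr(V_n>\tau/n)\to e^{-\theta\tau}$ for every $\tau>0$. By monotonicity in the level, this implies
\begin{equation}\label{eq:ei}
\Pr(V_{k_n}>q_n)\to e^{-\theta\tau}\qquad\text{whenever }k_n\to\infty\text{ and }k_nq_n\to\tau\ge0.
\end{equation}
For a finite set $I$ write $V(I):=\min_{i\in I}U_i$, and let
\[
\alpha_{n,\tau}(l):=\max\big|\Pr(V(I\cup J)>\tau/n)-\Pr(V(I)>\tau/n)\Pr(V(J)>\tau/n)\big|,
\]
where the maximum is over nonempty $I,J\subset\{1,\dots,n\}$ with $\max I+l\le\min J$. We say that \emph{condition $D$} holds if for each $\tau>0$ there are positive integers $l_n=o(n)$ with $\alpha_{n,\tau}(l_n)\to0$. This is the condition $D(u_n(\tau))$, for every $\tau$, of Leadbetter et al.\ (1983, Ch.~3).

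The sequence is \emph{levelwise independent} (LI) if, for every $q\in(0,1)$, the rvs $\indic(U_i\le q)$ are independent. A stationary LI sequence has extremal index $1$ and $\alpha_{n,\tau}\equiv0$. It also satisfies Leadbetter's anti-clustering condition $D'(u_n(\tau))$ for every $\tau$.

\begin{example}[Amir et al.\ 2011]
The speed process of the totally asymmetric exclusion process is a stationary LI sequence with uniform marginals. It has ties, and $p_2=1/3$. See Theorems 1.5, 1.7 and 2.1 of that paper.
\end{example}

If $\xi$ is a function of a stationary sequence $(U_i)$, let $\xi^{(t)}$ be the same function of $(U_{i+t})$, and let $A_w\xi:=w^{-1}\sum_{t=0}^{w-1}\xi^{(t)}$. We write $\sd$ for the standard deviation. The next lemma decorrelates rvs that live on different time scales.

\begin{lemma}\label{lem:cov}
(i) For square integrable functions $\xi,\zeta$ of a stationary sequence and every integer $w\ge1$,
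\[
|\cov(\xi,\zeta)|\le\sd(A_w\xi)\sd(\zeta)+\sd(\xi)\max_{0\le t<w}\|\zeta^{(t)}-\zeta\|_2 .
\]
(ii) Let $\lambda>1$ and $n_j:=\lfloor\lambda^j\rfloor$. Let $\xi_j\ge0$ be functions of the sequence with $\sup_j\E(\xi_j^2)<\infty$ and $\E(\xi_j)\to\beta$. Suppose that, for some constant $C$,
\[
\sd(A_w\xi_j)\le C(n_j/w)^{1/3}\quad(w\ge n_j),\qquad
\|\xi_j^{(t)}-\xi_j\|_2\le C(t/n_j)^{1/3}\quad(0\le t\le n_j).
\]
Then $k^{-1}\sum_{j=1}^k\xi_j\to\beta$ almost surely.
\end{lemma}

\begin{proof}
Stationarity gives $\cov(\xi,\zeta)=\cov(\xi^{(t)},\zeta)+\cov(\xi^{(t)},\zeta^{(t)}-\zeta)$. Averaging over $0\le t<w$ and applying the Cauchy--Schwarz inequality proves (i).

For $i<j$, apply (i) with $w=\lceil\sqrt{n_in_j}\,\rceil$. This gives $|\cov(\xi_i,\xi_j)|\le C'(n_i/n_j)^{1/6}$, so that $\var(\sum_{j\le k}\xi_j)=O(k)$. Chebyshev's inequality and the Borel--Cantelli lemma give the convergence in (ii) along the squares. It extends to all $k$ because $\xi_j\ge0$.
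\end{proof}

\subsection{Records of levelwise independent sequences}\label{sec:levelwise}

For an LI sequence $\Pr(E_n(q))=q(1-q)^{n-1}$, which is largest at $q=1/n$. Thus \eqref{eq:En} gives
\begin{equation}\label{eq:pi}
p_n\ge\pi_n:=\frac1n\Big(1-\frac1n\Big)^{n-1},\qquad n\ge2.
\end{equation}
Equality requires that a record at time $n$ occurs only on $E_n(1/n)$. To achieve this for all $n$, we regard $q$ as a time parameter and let the set $\{i:U_i\le q\}$ grow according to the following rule.
\begin{quote}
While $1/(m+1)<q<1/m$, a site may be added only if the nearest present site on its left is at distance at most $m$, and the nearest present site on its right is at distance at least $m$.
\end{quote}
The difficulty is to obey the rule while keeping the set exactly Bernoulli for every $q$. There is a reason to expect that this can be done. In a Bernoulli set, consider the points preceded by at least $m-1$ empty sites. They form a hard-core process of the type studied by Shearer (1985), whose law depends on $q$ only through $q(1-q)^{m-1}$. Its derivative at $q=1/m$ therefore vanishes, so at that moment these points need not change. The next two lemmas give explicit rates of growth for all $q$.

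Fix an integer $m\ge1$ and $q\in(1/(m+1),1/m)$, and put $v:=1-q$. We define functions of $x\in\{1,2,\dots\}$, all depending on $q$. The symbol $*$ denotes convolution and a prime denotes the derivative in $q$. Let
\[
g(x):=qv^{x-1},\qquad\text{so that}\qquad g'(x)=v^{x-2}(1-xq).
\]
The positive and negative parts of $g'$ are
\[
a(x):=g'(x)\indic(x\le m),\qquad d(x):=-g'(x)\indic(x>m).
\]
We split $g$ into a short part $s$ and a long part $b$ by setting
\[
s(x):=\begin{cases}g(x),&x<m,\\ v^{m-1}(1-mq),&x=m,\\ 0,&x>m,\end{cases}
\qquad b:=g-s,
\]
and we let $c:=b+s*b+s*s*b+\cdots$. Since $0<1-mq<q$, all of $a,d,s,b,c$ are nonnegative. The functions $a,s$ vanish for $x>m$, and $b,c$ vanish for $x<m$.

\begin{lemma}\label{lem:conv}
We have
\[
s*c=c-b,\qquad qa=g-g*s,\qquad a*c=d .
\]
Moreover, $a(x)\le g(x)/q$ and $c(x)\le xg(x)$ for all $x\ge1$.
\end{lemma}

\begin{proof}
The first identity follows from the definition of $c$. Since $(g*g)(x)=(x-1)q^2v^{x-2}$, we have $qg'=g-g*g$. For $x\le m$ we have $(g*s)(x)=(g*g)(x)$, while for $x>m$
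\[
(g*s)(x)=(m-1)q^2v^{x-2}+qv^{x-2}(1-mq)=g(x).
\]
This proves the second identity and the bound on $a$. Consequently,
\[
qd=qa-qg'=g*g-g*s=g*b=g*(c-s*c)=q\,a*c .
\]
Finally, $a(1)=1$, so $c(x)\le(a*c)(x+1)=d(x+1)\le xqv^{x-1}$.
\end{proof}

We first work on the cycle $\Z_L:=\Z/L\Z$. The Bernoulli law of a subset $\eta\subset\Z_L$ is $\mu_q(\eta):=q^{|\eta|}v^{L-|\eta|}$. The \emph{gaps} of a nonempty set $\eta$ are the distances between its cyclically consecutive points. A one-point set has a single gap, of length $L$. If the gaps are $x_1,\dots,x_k$, then
\begin{equation}\label{eq:product}
\mu_q(\eta)=g(x_1)\cdots g(x_k).
\end{equation}
For a word $w=(z_1,\dots,z_j)$ of positive integers put $g(w):=\prod_t g(z_t)$, $s(w):=\prod_t s(z_t)$ and
\[
\Lambda(w):=\sum_{t=1}^j g(z_1)\cdots g(z_{t-1})\,a(z_t)\,s(z_{t+1})\cdots s(z_j).
\]
For the empty word these three quantities equal $1$, $1$ and $0$. Adding a letter at the right or the left end gives
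\begin{equation}\label{eq:append}
\Lambda(w,x)=g(w)a(x)+\Lambda(w)s(x),\qquad
\Lambda(x,w)=a(x)s(w)+g(x)\Lambda(w).
\end{equation}

Let $\eta\ne\emptyset$ have gaps $x_1,\dots,x_k$, listed from left to right with indices modulo $k$. Let $y_i\in\eta$ be the left endpoint of the gap $x_i$, and let $w_i:=(x_{i+1},\dots,x_{i+k-1})$ be the word formed by the other gaps. Define the nonnegative quantities
\begin{equation}\label{eq:flux}
J_q(\eta,y_i):=\Lambda(w_i)\,c(x_i),\qquad K_q(\eta):=\sum_{i=1}^k a(x_i)s(w_i).
\end{equation}
They are invariant under rotations of the cycle, and $J_q(\eta,y)=0$ if $|\eta|=1$. For $k\ge2$ the last letter of $w_i$ is the gap on the left of $y_i$. Hence
\begin{equation}\label{eq:rule}
J_q(\eta,y)>0\quad\Longrightarrow\quad
(\text{gap on the left of }y)\le m\le(\text{gap on the right of }y).
\end{equation}
We shall use $J_q(\eta,y)$ as the flow of probability from $\eta\setminus\{y\}$ to $\eta$, and $K_q(\eta)$ as the flow from $\emptyset$ to $\eta$. These flows transport the Bernoulli laws exactly.

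\begin{lemma}\label{lem:balance}
For every nonempty $\eta\subset\Z_L$,
\begin{equation}\label{eq:balance}
\mu_q'(\eta)=K_q(\eta)+\sum_{y\in\eta}J_q(\eta,y)-\sum_{y\notin\eta}J_q(\eta\cup\{y\},y).
\end{equation}
Furthermore, $\mu_q'(\emptyset)=-\sum_{\eta\ne\emptyset}K_q(\eta)$.
\end{lemma}

\begin{proof}
If $y\notin\eta$ divides the gap $x_i$ into a left part $l$ and a right part $r$, then $J_q(\eta\cup\{y\},y)=\Lambda(w_i,l)c(r)$. By \eqref{eq:append} and Lemma \ref{lem:conv}, the sum of these terms over $l+r=x_i$ is
\[
g(w_i)(a*c)(x_i)+\Lambda(w_i)(s*c)(x_i)=g(w_i)d(x_i)+\Lambda(w_i)\{c(x_i)-b(x_i)\}.
\]
The right-hand side of \eqref{eq:balance} therefore equals
\begin{equation}\label{eq:rhs}
K_q(\eta)+\sum_{i=1}^k\Lambda(w_i)b(x_i)-\sum_{i=1}^kg(w_i)d(x_i).
\end{equation}
Now $\sum_i\Lambda(w_i,x_i)=\sum_i\Lambda(x_i,w_i)$, because both sums run over the $k$ rotations of the word $(x_1,\dots,x_k)$. Expanding the two sides by \eqref{eq:append} and using $b=g-s$, we find
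\[
\sum_{i=1}^kg(w_i)a(x_i)=K_q(\eta)+\sum_{i=1}^k\Lambda(w_i)b(x_i).
\]
Thus \eqref{eq:rhs} equals $\sum_ig(w_i)g'(x_i)$, which is $\mu_q'(\eta)$ by \eqref{eq:product}.

When \eqref{eq:balance} is summed over all nonempty $\eta$, the terms with $J_q$ cancel, since $J_q$ vanishes on one-point sets. The last assertion follows from $\sum_\eta\mu_q'(\eta)=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
For every continuous df $F$ there is a stationary, ergodic, levelwise independent sequence with marginal df $F$ and no ties such that, almost surely,
\begin{equation}\label{eq:main}
R_n=\indic(U_n\le1/n<V_{n-1})\qquad\text{for all }n\ge2 .
\end{equation}
For this sequence $p_n=\pi_n$ for all $n\ge2$,
\begin{equation}\label{eq:reclaw}
\Pr(U_n\le q\mid R_n=1)=\frac{q(1-q)^{n-1}}{\pi_n},\qquad0\le q\le1/n,
\end{equation}
and $N_n/\log n\to1/e$ almost surely.
\end{theorem}

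\begin{proof}
\emph{Step 1: the cycle.} Consider the time-inhomogeneous Markov chain $(\eta_q)$ on the subsets of $\Z_L$ with the following transitions at time $q$:
\[
\begin{aligned}
\eta&\to\eta\cup\{y\}&&\text{at rate }\ \gamma_q(\eta,y):=J_q(\eta\cup\{y\},y)/\mu_q(\eta),&&\eta\ne\emptyset,\ y\notin\eta,\\
\emptyset&\to\eta&&\text{at rate }\ K_q(\eta)/\mu_q(\emptyset),&&\eta\ne\emptyset.
\end{aligned}
\]
Here $m=\lfloor1/q\rfloor$, and the rates at the times $q=1/m$ are immaterial. Put $\gamma_q(\eta,y):=0$ if $\eta=\emptyset$ or $y\in\eta$. On each interval $[\varepsilon,1-\varepsilon]$ the rates are bounded and piecewise continuous. By Lemma \ref{lem:balance}, $\mu_q$ solves the forward equation, a finite linear system with a unique solution. So if $\eta_\varepsilon$ has law $\mu_\varepsilon$, then $\eta_q$ has law $\mu_q$ throughout the interval. These chains are consistent as $\varepsilon\downarrow0$. They define an increasing, right-continuous process $(\eta_q)_{0<q<1}$ whose law is invariant under rotations.

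Let $U_y:=\inf\{q:y\in\eta_q\}$. Extend these rvs periodically to $y\in\Z$, and denote their law on $[0,1]^\Z$ by $P_L$. It is shift invariant, and under it any $L$ consecutive indicators $\indic(U_y\le q)$ are iid with mean $q$.

Call $y$ \emph{initial} if it enters in the jump out of $\emptyset$. An initial site has the minimal value of $U$. Hence $P_L(y\text{ is initial})\le\varepsilon+(1-\varepsilon)^L$ for every $\varepsilon\in(0,1)$, and this probability tends to $0$ as $L\to\infty$. All other sites enter one at a time and obey \eqref{eq:rule}.

\emph{Step 2: the limit.} By compactness, a subsequence of $(P_L)$ converges weakly to a shift invariant law $P$ on $[0,1]^\Z$. Its marginals are uniform. Events determined by finitely many indicators $\indic(U_i\le q)$ are therefore continuity sets, and $P$ is LI.

Fix $n\ge2$, let $L>n$, and consider the open sets
\[
O_n:=\{1/n<U_n<V_{n-1}\},\qquad
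O_n':=\bigcup_{1\le i<j\le n}\{U_j<U_i<1/n\}.
\]
If $U_n>1/n$ and $n$ is not initial, then $n$ enters when $m\le n-1$. By \eqref{eq:rule}, one of the sites $1,\dots,n-1$ is already present. Thus $P_L(O_n)\le P_L(n\text{ is initial})\to0$. If $U_j<U_i<1/n$, then $i$ is not initial and enters when $m\ge n$. By \eqref{eq:rule} this excludes $0<j-i<n$, so $P_L(O_n')=0$. The portmanteau theorem gives
\begin{equation}\label{eq:null}
P(O_n)=P(O_n')=0 .
\end{equation}
So $P$-almost surely $R_n=1$ implies $U_n\le1/n\le V_{n-1}$. Since $P(V_{n-1}=1/n)=0$, this and \eqref{eq:En} prove \eqref{eq:main}.

\emph{Step 3: absence of ties.} Fix $m$ and a compact interval $Q\subset(1/(m+1),1/m)$. We first bound the rates for $q\in Q$. Let $\eta\ne\emptyset$ and $y\notin\eta$. In the set $\eta\cup\{y\}$, let $r$ be the gap on the right of $y$ and let $w$ be the word of the other gaps, as in \eqref{eq:flux}. Let $\nu$ be the length of the longest final segment of $w$ whose letters are all at most $m$. At most $\nu$ terms of $\Lambda(w)$ are nonzero, and each is at most $g(w)/q$ by Lemma \ref{lem:conv}. Using also $c(r)\le rg(r)$, we obtain
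\[
\gamma_q(\eta,y)\le\frac{\nu r\,\mu_q(\eta\cup\{y\})}{q\,\mu_q(\eta)}=\frac{\nu r}{v}.
\]
Set $\nu=r=0$ if $\eta=\emptyset$ or $y\in\eta$. Under $\mu_q$ the sites other than $y$ are iid. Reading them rightwards from $y$ gives $\mu_q(r>t)\le v^t$ for integers $t\ge0$, and reading them leftwards gives $\mu_q(\nu\ge t)\le(1-v^m)^t$. Hence the fourth moments of $r$ and $\nu$ are bounded, and
\[
\|\gamma_q(\eta_q,y)\|_2\le C_Q\qquad\text{for all }q\in Q,\ L\text{ and }y.
\]

Let $i\ne j$, $L>|i-j|$ and $I=(q,q+\delta)\subset Q$. If $q<U_i<U_j<q+\delta$, then $j$ enters by a single-site transition after $i$ has entered. The compensation formula for the jumps of the chain and the Cauchy--Schwarz inequality give
\[
P_L(q<U_i<U_j<q+\delta)\le\int_q^{q+\delta}\E\{\indic(q<U_i<t)\,\gamma_t(\eta_t,j)\}\,dt\le C_Q\delta^{3/2}.
\]
The equality $U_i=U_j\in I$ requires $\eta_q=\emptyset$. Thus
\[
P_L(U_i\in I,U_j\in I)\le2C_Q\delta^{3/2}+(1-q)^L .
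\]
As $I$ is open, $P(U_i\in I,U_j\in I)\le2C_Q\delta^{3/2}$. Divide $Q$ into intervals of length $\delta$, whose endpoints carry no mass, and let $\delta\to0$. We obtain $P(U_i=U_j\in Q)=0$. Countably many such intervals $Q$ cover $(0,1)$ up to a countable set, so there are no ties.

\emph{Step 4: ergodicity.} Almost every ergodic component of $P$ satisfies \eqref{eq:main} and has no ties. For each rational $q$, the law of $(\indic(U_i\le q))_{i\in\Z}$ under $P$ is a product measure, and hence is extreme among the shift invariant laws. It is therefore also the law of this sequence under almost every component. Letting rational levels decrease to an arbitrary level, we see that almost every component is LI with uniform marginals. We choose a component with all these properties.

By \eqref{eq:main}, $p_n=\Pr(E_n(1/n))=\pi_n$. For $q\le1/n$, \eqref{eq:main} and \eqref{eq:En} show that $\{R_n=1,U_n\le q\}=E_n(q)$ almost surely. This gives \eqref{eq:reclaw}.

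\emph{Step 5: the strong law.} We apply Lemma \ref{lem:cov}(ii) with $\lambda=2$ to $\xi_j:=N_{2n}-N_n$, where $n=2^j$. We have $\E(\xi_j)=\sum_{n<k\le2n}\pi_k\to e^{-1}\log2$. By \eqref{eq:main}, $\xi_j$ is at most the binomial rv $\sum_{n<k\le2n}\indic(U_k\le1/n)$. Hence $\sup_j\|\xi_j\|_4<\infty$.

Two distinct shifts of the event $E_k(1/k)$ are disjoint if they are less than $k$ apart, and independent otherwise. So $\var(A_wR_k)\le\pi_k/w\le1/(kw)$, and
\[
\sd(A_w\xi_j)\le\sum_{n<k\le2n}(kw)^{-1/2}\le(n/w)^{1/2}.
\]
For $0\le t\le n$ let $\zeta:=N_{2n+t}-N_{n+t}$. A record remains a record when the first $t$ observations are removed, so $\xi_j^{(t)}\ge\zeta$. Therefore
\[
\|\xi_j^{(t)}-\xi_j\|_1\le\E(\xi_j-\zeta)+\|\zeta-\xi_j\|_1\le2\|\zeta-\xi_j\|_1\le4t/n .
\]
The inequality $\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}$ gives the remaining hypothesis of the lemma. We conclude that $N_{2^j}/j\to e^{-1}\log2$ almost surely. The assertion follows because $N_n$ is nondecreasing.
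\end{proof}

\begin{rem}
By \eqref{eq:null}, those of $X_1,\dots,X_n$ that exceed $F^{-1}(1-1/n)$ always appear in decreasing order. For a unit Poisson process in the plane, the corresponding property of its points in $(0,1)^2$ fails with positive probability. So the points $(i/n,nU_i)$ do not converge to a Poisson process. The conditions $D$ and $D'$ at every level thus do not imply complete Poisson convergence, which Leadbetter et al.\ (1983, Section 5.7) prove under a condition on several levels jointly.
\end{rem}

Let $T(2)$ be the time of the second record. For iid rvs $\Pr(T(2)>n)=1/n$. The next result shows that the function $c$, now written $c_q$, describes the law of $T(2)$ in our construction. We state it for the law $P$ of Steps 2 and 3, which has all the properties in Theorem \ref{th:main} except possibly ergodicity.

\begin{prop}\label{pro:T2}
Under $P$,
\[
\Pr(T(2)=r+1)=\int_0^1c_q(r)\,dq\quad(r\ge1),\qquad\lim_{n\to\infty}n\Pr(T(2)>n)=e .
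\]
Consequently, the time-reversed sequence is a stationary LI sequence with $np_n\to e$.
\end{prop}

\begin{proof}
Let $L>r$. Under $P_L$, the event that $U_{r+1}<U_1$ and $U_1<U_i$ for $2\le i\le r$ occurs when site $1$ enters by a single-site transition with right gap $r$. Its probability is
\[
\int_0^1c_q(r)\sum_{w:\,|w|=L-r}\Lambda(w)\,dq,
\]
where $|w|$ is the sum of the letters of $w$. Denote generating functions by a hat. Lemma \ref{lem:conv} gives $q\hat a=\hat g(1-\hat s)$, and $\hat g(z)=qz/(1-vz)$. Hence
\[
\sum_w\Lambda(w)z^{|w|}=\frac{\hat a(z)}{(1-\hat g(z))(1-\hat s(z))}=\frac z{1-z}.
\]
The inner sum above is therefore $1$. The event is a continuity set for $P$, since there are no ties, and the first formula follows.

Take iid rvs with law $g$, and mark a value $x$ with probability $b(x)/g(x)$. Then $c_q$ is the law of their sum $W_q$ up to and including the first marked one. As $q\to0$ we have $mq\to1$, so $qW_q$ converges in law to the sum $W$ of standard exponential rvs up to and including the first that exceeds $1$. The law of $W$ is continuous, and $\E(W)=e$ by Wald's identity.

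The probability of a mark is $\sum_xb(x)=mqv^{m-1}\ge1/(2e)$. The unmarked terms are at most $1/q$, and the marked term has second moment at most $2e\sum_xx^2g(x)\le4e/q^2$. So $\E\{(qW_q)^2\}$ is bounded in $q$. By Chebyshev's inequality and dominated convergence,
\[
n\Pr(T(2)>n)=\int_0^n\Pr\big((t/n)W_{t/n}\ge t\big)\,dt\to\int_0^\infty\Pr(W\ge t)\,dt=e .
\]
In the absence of ties, $\Pr(T(2)>n)$ is the probability of a record at time $n$ for the reversed sequence.
\end{proof}

We do not determine the largest limit of $np_n$ that an LI sequence can have.

\subsection{Asymptotic results under Leadbetter's condition}\label{sec:asymptotic}

We now show that the constant of Theorem \ref{th:main} is a lower bound for every sequence with a positive extremal index.

\begin{theorem}\label{th:lower}
Let $\{X_n,n\ge1\}$ be stationary, with a continuous marginal df and extremal index $\theta\in(0,1]$.
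\begin{itemize}
\item[(i)] We have $\liminf_{n\to\infty}np_n\ge1/e$. If $np_n\to1/e$, then
\begin{equation}\label{eq:limitlaw}
\lim_{n\to\infty}\Pr(\theta nU_n\le t\mid R_n=1)=te^{1-t},\qquad0\le t\le1 .
\end{equation}
\item[(ii)] If condition $D$ holds, then $\Pr(N_n\ge(1/e-\varepsilon)\log n)\to1$ for every $\varepsilon>0$.
\item[(iii)] If the sequence is LI, then $\liminf_{n\to\infty}N_n/\log n\ge1/e$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $0\le t_1<t_2$ and $\delta>0$. Put $q_i:=t_i/(\theta n)$ and $l:=\lfloor\delta n\rfloor$. The event $E_k(q_2)\setminus E_k(q_1)$ implies $R_k=1$ and $q_1<U_k\le q_2$. By the monotonicity noted after \eqref{eq:En},
\[
l\Pr(R_n=1,\,q_1<U_n\le q_2)\ge\sum_{k=n+1}^{n+l}\{\Pr(E_k(q_2))-\Pr(E_k(q_1))\}.
\]
The sum telescopes by \eqref{eq:En}. By \eqref{eq:ei} it tends to $e^{-t_2}(1-e^{-\delta t_2})-e^{-t_1}(1-e^{-\delta t_1})$. Dividing by $\delta$ and letting $\delta\to0$, we get
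\[
\liminf_{n\to\infty}n\Pr(R_n=1,\,t_1<\theta nU_n\le t_2)\ge t_2e^{-t_2}-t_1e^{-t_1}.
\]
The interval $(0,1]$ gives the bound $1/e$. The bounds for $(0,t]$ and $(t,1]$ add up to $1/e$. If $np_n\to1/e$, both must therefore be limits, which proves \eqref{eq:limitlaw}.

For the other two parts fix $\lambda\in(1,2]$, and put
\[
n_j:=\lfloor\lambda^j\rfloor,\qquad q_j:=\frac1{\theta n_j},\qquad
\xi_j:=\indic(V_{n_j}>q_j)-\indic(V_{n_{j+1}}>q_j)\in\{0,1\}.
\]
If $\xi_j=1$, there is a record in $(n_j,n_{j+1}]$. Thus $N_{n_{k+1}}\ge\sum_{j\le k}\xi_j$. By \eqref{eq:ei}, $\E(\xi_j)\to\beta:=e^{-1}-e^{-\lambda}$, and $\beta/\log\lambda\to1/e$ as $\lambda\downarrow1$. It suffices to prove that $k^{-1}\sum_{j\le k}\xi_j\to\beta$, in probability for (ii) and almost surely for (iii). An interval and its shift by $t$ differ in at most $2t$ sites, so in both cases
\begin{equation}\label{eq:shift}
\|\xi_j^{(t)}-\xi_j\|_2^2\le4tq_j .
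\end{equation}

(ii) Fix an integer $K\ge1$. Put $w:=Kn_i$, $n':=(K+4)n_i$ and $\tau:=(K+4)/\theta$, so that $q_i=\tau/n'$. Since $n_{i+1}\le4n_i$, the rvs $\xi_i^{(t)}$ with $0\le t<w$ involve only the sites $1,\dots,n'$. If $|t-t'|\ge n_{i+1}+l_{n'}$, then $|\cov(\xi_i^{(t)},\xi_i^{(t')})|\le4\alpha_{n',\tau}(l_{n'})$. Condition $D$ thus gives, as $i\to\infty$,
\[
\var(A_w\xi_i)\le\frac{2(n_{i+1}+l_{n'})}{w}+4\alpha_{n',\tau}(l_{n'})\le\frac8K+o(1).
\]
By Lemma \ref{lem:cov}(i) and \eqref{eq:shift}, for all $j>i$,
\[
|\cov(\xi_i,\xi_j)|\le\Big(\frac8K+o(1)\Big)^{1/2}+\Big(\frac{4Kn_i}{\theta n_j}\Big)^{1/2}.
\]
As $K$ is arbitrary, $\cov(\xi_i,\xi_j)\to0$ when $\min(i,j-i)\to\infty$. The $\xi_j$ are bounded, so the variance of $k^{-1}\sum_{j\le k}\xi_j$ tends to $0$.

(iii) Now $\xi_j^{(t)}$ and $\xi_j^{(t')}$ are independent for $|t-t'|\ge n_{j+1}$. Hence $\var(A_w\xi_j)\le8n_j/w$. Together with \eqref{eq:shift}, this allows us to apply Lemma \ref{lem:cov}(ii).
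\end{proof}

\begin{rem}
Suppose that $F^n(a_nx+b_n)\to G(x)$ for an extreme-value df $G$, so that the normalized maximum has the limit df $G^\theta$. If $np_n\to1/e$, then \eqref{eq:limitlaw} reads
\[
\lim_{n\to\infty}\Pr(X_n\le a_nx+b_n\mid R_n=1)=
\begin{cases}1+e\,G^\theta(x)\log G^\theta(x),&G^\theta(x)\ge1/e,\\0,&\text{otherwise}.\end{cases}
\]
At the minimal rate, therefore, a record and the maximum have different limit distributions.
\end{rem}

It remains to ask whether the value of $\theta$ restricts the record rate any further. It does not.

\begin{theorem}\label{th:range}
Let $F$ be a continuous df, $\theta\in(0,1]$ and $\kappa\in[0,\infty]$. A stationary sequence with marginal df $F$ that satisfies condition $D$, has extremal index $\theta$, and has $np_n\to\kappa$ exists if and only if $\kappa\ge1/e$. For $\theta=1$ it can be chosen without ties. For $\kappa=1/e$ it can be chosen so that $N_n/\log n\to1/e$ almost surely.
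\end{theorem}

\begin{proof}
Necessity is Theorem \ref{th:lower}(i). We prove existence in three cases.

\emph{Case 1: $\theta=1$ and $1/e\le\kappa\le1$.} A mixture of stationary LI laws with marginal df $F$ is again such a law, and $p_n$ is linear in the law. So we take a suitable mixture of the iid law and the law in Theorem \ref{th:main}.

\emph{Case 2: $\theta=1$ and $1<\kappa\le\infty$.} For $k\ge k_0$ put $f(k):=2(\kappa-1)k^{-3}$ if $\kappa<\infty$, and $f(k):=k^{-5/2}$ if $\kappa=\infty$. Put $f(k):=0$ for $1<k<k_0$. For large $k_0$ we can choose $f(1)>0$ so that $\sum_kkf(k)=1$. Divide $\Z$ into blocks by a stationary renewal process whose block length has a law proportional to $f$. Take independent iid values with df $F$, and rearrange them increasingly within each block.

The resulting sequence is stationary and has no ties. Its marginal df is $F$, because the position of a given site in its block is uniform given the block length. The sequence is regenerative, with an aperiodic cycle length of finite mean. By the renewal theorem it is strongly mixing (see Thorisson 2000, Ch.~10), so condition $D$ holds. The maximum $M_n$ lies between the maximum over the blocks contained in $[1,n]$ and the maximum over the blocks meeting $[1,n]$. Each of these is a maximum of $n+O_P(1)$ iid values, so $\theta=1$.

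Let site $n$ be the $A$-th site of its block, and let $B$ sites follow it in that block. Then $\Pr(A=i,B=j)=f(i+j)$ for $i\ge1$, $j\ge0$. If $A\ge n$, then $X_n$ is a record, and
\[
n\Pr(A\ge n)=n\sum_{k\ge n}(k-n+1)f(k)\to\kappa-1 .
\]
This settles the case $\kappa=\infty$. Let now $\kappa<\infty$, and let $A'$ be the number of sites that precede site $1$ in its block. On $\{A<n\}$, every earlier block that meets $[1,n]$ has its maximum in $[1,n]$. So $X_n$ is a record exactly when its own block contains the $B+1$ largest of the $n+A'+B$ values in the blocks meeting $[1,n]$. Given the blocks, this has probability
\[
\prod_{h=0}^B\frac{A+h}{n+A'+h}.
\]
The laws of $(A,B)$ and of $A'$ do not depend on $n$, and $\E\{A\indic(B=0)\}=\sum_kkf(k)=1$. Hence the event $\{A<n,B=0\}$ contributes $(1+o(1))/n$ to $p_n$.

For the remaining terms fix $i\le n-2$, and put $t_j:=\prod_{h=0}^j(i+h)/(n+h)$. The identity $(n-i-1)t_j=(n+j)t_j-(n+j+1)t_{j+1}$ gives
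\[
\sum_{j\ge1}t_j\le\frac{i(i+1)}{n(n-i-1)}.
\]
Since $f(i+j)\le Ci^{-3}$, the event $\{A<n,B\ge1\}$ contributes at most
\[
\Pr(A=n-1)+\sum_{i=1}^{n-2}\frac{2C}{n\,i\,(n-i-1)}=O(n^{-2}\log n).
\]
Adding the three contributions gives $np_n\to\kappa$.

\emph{Case 3: $\theta<1$.} Let $\{Y_n\}$ be the sequence obtained above for the same $\kappa$, with record probabilities $p_n^Y$. Let $S_1:=1$, and let the increments $S_{i+1}-S_i$ be iid Bernoulli rvs with mean $\theta$, independent of $\{Y_n\}$. The sequence $X_i:=Y_{S_i}$ is stationary with marginal df $F$. We have $M_n=\max(Y_1,\dots,Y_{S_n})$ and $S_n/n\to\theta$. By \eqref{eq:ei} its extremal index is $\theta$. Moreover,
\[
p_n=\theta\,\E\big(p^Y_{S_{n-1}+1}\big).
\]
Since $\Pr(|S_n/n-\theta|>\delta)$ decays exponentially for each $\delta>0$, it follows that $np_n\to\kappa$. Also, $N_n$ is the number of records among $Y_1,\dots,Y_{S_n}$. For $\kappa=1/e$, Theorem \ref{th:main} thus gives $N_n/\log n\to1/e$ almost surely.

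To check condition $D$, fix $\tau$ and let $l_n$ be as in condition $D$ for $\{Y_n\}$. Put $l_n':=\lceil2(l_n+\sqrt n)/\theta\rceil=o(n)$. Let $I,J\subset\{1,\dots,n\}$ satisfy $\max I+l_n'\le\min J$. Their images under $i\mapsto S_i$ lie in $\{1,\dots,n\}$, and are at least $l_n$ apart with probability $1-o(1)$, uniformly in $I,J$. With $\varphi(I):=\Pr(V(I)>\tau/n\mid S_1,S_2,\dots)$ we therefore have, uniformly,
\[
\Pr(V(I\cup J)>\tau/n)=\E\{\varphi(I)\varphi(J)\}+o(1).
\]
By the stationarity of $\{Y_n\}$, the rv $\varphi(I)$ depends only on the increments of $S$ between $\min I$ and $\max I$, and likewise for $J$. The two factors are independent, and condition $D$ follows.
\end{proof}

\section{Records of stationary Gaussian sequences}\label{sec:gauss}

A stationary Gaussian sequence need not have a positive extremal index, so Theorem \ref{th:lower} need not apply. Such a sequence is reversible, however, and reversibility gives a sharp bound of its own. For integers $k\ge0$ put
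\[
\beta_n:=\frac{k+1}2+\frac n{2^{k+1}},\qquad2^k\le n\le2^{k+1},
\]
so that $\beta_n=\frac12\log_2n+O(1)$.

A bound with the smaller leading term $\frac12\log n$ can be read from the fact that the positions of the maxima of sliding windows of length $w$ have density at least $1/w$ (see Schleimer et al.\ 2003). Related restrictions on the location of the maximum of a stationary process are due to Samorodnitsky and Shen (2013). Our proof uses the Cartesian tree of Vuillemin (1980) and a truncated form of the classical bound on the path length of a binary tree (Knuth 1998, Section 5.3.1).

\begin{theorem}\label{th:gauss}
Let $\{X_n,n\ge1\}$ be a stationary Gaussian sequence with zero mean, unit variance and $\E(X_1X_{1+j})<1$ for all $j\ge1$. Then
\[
\E(N_n)\ge\beta_n\qquad\text{for all }n\ge1 .
\]
Conversely, for every $\varepsilon>0$ there is such a sequence, with positive-definite covariance matrices, for which $\E(N_n)\le\beta_n+\varepsilon$ for all $n\ge1$.
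\end{theorem}

\begin{proof}
Fix $n$ and $k$ with $x:=n/2^k\in[1,2]$, so that $2\beta_n=k+1+x$. Consider a rooted tree with $L$ leaves in which every other node has two children. The size of a node is the number of leaves of its subtree. Define the weight of the tree as the sum of $\min(\text{size},n)$ over all nodes. We claim that
\begin{equation}\label{eq:tree}
\text{weight}\ge2\beta_nL-n .
\end{equation}
If $L\le n$, the weight is $\sum(h+1)$, where $h$ runs over the depths of the leaves, and $\sum2^{-h}=1$. For every integer $t$ and $x\in[1,2]$ we have $x(2^t-1)\ge t$. Taking $t=k-h$ gives $h+1\ge2\beta_n-n2^{-h}$, and summing over the leaves proves \eqref{eq:tree}. If $L>n$, the root contributes $n$, and by induction on $L$ its two subtrees contribute at least $2\beta_nL-2n$. This proves the claim.

The sequence has no ties. Let $l_i$ and $r_i$ be the distances, possibly infinite, from $i$ to the nearest larger term on the left and on the right. Then $\Pr(l_i\ge j)=p_j$, and $r_i$ has the same law as $l_i$ by reversibility. Hence
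\[
\E\{\min(l_i,n)\}=\E\{\min(r_i,n)\}=\E(N_n).
\]
Split the interval $[0,L]$ at the interior site where $X$ is largest, and repeat this in each part until all parts have length one. The intervals obtained form a tree with $L$ leaves, in which size equals length. Each site $1\le i<L$ splits one interval, into parts of lengths at most $l_i$ and $r_i$. These parts are all the nodes other than the root. By \eqref{eq:tree},
\[
\sum_{i=1}^{L-1}\{\min(l_i,n)+\min(r_i,n)\}\ge2\beta_nL-2n .
\]
Taking expectations and letting $L\to\infty$ gives $\E(N_n)\ge\beta_n$.

For the converse, let $Z_{j,h}$, $j\ge1$, $0\le h<2^j$, be iid standard normal rvs. For constants with $0<\sigma_{j+1}\le\sigma_j/2$ put
\[
X_i:=\sum_{j\ge1}\sigma_jZ_{j,\,i\bmod2^j}.
\]
This is a stationary Gaussian sequence. Its covariance matrices are positive definite, because the $j$-th summand is iid on any $2^j$ consecutive sites. Rescaling it to unit variance does not affect the records.

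For $k\ge0$ write $X_i=Y_i+W_i$, where $Y_i$ is the sum over $j\le k$. The sequence $(Y_i)$ has period $2^k$ and is independent of $(W_i)$. Let $G_k$ be the event that
\[
|Y_i-Y_{i'}|>2\max_{1\le t\le2^k+1}|W_t|\qquad\text{for all }1\le i<i'\le2^k .
\]
The rvs $Y_1,\dots,Y_{2^k}$ are almost surely distinct, and $\sd(W_t)\le2\sigma_{k+1}$. We can therefore choose the $\sigma_{k+1}$ successively so small that $\Pr(G_k^c)\le\varepsilon4^{-k}/2$ for every $k$.

On $G_k$, a record at time $2^k+1$ requires that $Y_1=\max(Y_1,\dots,Y_{2^k})$ and that $W_{2^k+1}>W_1$. These two events are independent. The first has probability $2^{-k}$ by cyclic invariance, and the second has probability $1/2$. As $p_n$ is nonincreasing,
\[
p_n\le2^{-k-1}+\varepsilon4^{-k}/2,\qquad2^k<n\le2^{k+1}.
\]
In this range $\beta_n-\beta_{n-1}=2^{-k-1}$, and $\beta_1=p_1=1$. Summing over $n$ gives $\E(N_n)\le\beta_n+\varepsilon$.
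\end{proof}

\begin{rem}
The proof of the lower bound applies to every reversible stationary sequence without ties. For an arbitrary stationary sequence without ties, it shows that the expected numbers of records up to time $n$ of the sequence and of its time reversal add up to at least $2\beta_n$. Since $1/e<1/(2\log2)$, a sequence without ties that attains the rate $1/e$ cannot be reversible, in agreement with Proposition \ref{pro:T2}.
\end{rem}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

\item Amir, G., O. Angel, and B. Valk\'o (2011). The TASEP speed process. \emph{Ann. Probab.} 39, 1205--1242.

\item Arnold, B. C., N. Balakrishnan, and H. N. Nagaraja (1998). \emph{Records}. Wiley.

\item Basrak, B., H. Planini\'c, and P. Soulier (2018). An invariance principle for sums and record times of regularly varying stationary sequences. \emph{Probab. Theory Related Fields} 172, 869--914.

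\item Falk, M., A. Khorrami, and S. A. Padoan (2018). Records for some stationary dependent sequences. arXiv:1807.00337. (Statements and numbers refer to this preprint.)

\item Ferrari, P. A. and J. B. Martin (2007). Stationary distributions of multi-type totally asymmetric exclusion processes. \emph{Ann. Probab.} 35, 807--832.

\item Gnedin, A. (2007). Recognising the last record of a sequence. \emph{Stochastics} 79, 199--209.

\item Haiman, G. (1987). Almost sure asymptotic behavior of the record and record time sequences of a stationary Gaussian process. In \emph{Mathematical Statistics and Probability Theory}, Vol.~A, 105--120. Reidel.

\item Haiman, G., N. Mayeur, V. Nevzorov, and M. L. Puri (1998). Records and 2-block records of 1-dependent stationary sequences under local dependence. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 34, 481--503.

\item Haiman, G. and M. L. Puri (1993). A strong invariance principle concerning the $J$-upper order statistics for stationary Gaussian sequences. \emph{Ann. Probab.} 21, 86--135.

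\item Knuth, D. E. (1998). \emph{The Art of Computer Programming}, Vol.~3, 2nd ed. Addison-Wesley.

\item Leadbetter, M. R., G. Lindgren, and H. Rootz\'en (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.

\item R\'enyi, A. (1962). Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand} 8, 7--13.

\item Samorodnitsky, G. and Y. Shen (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? \emph{Ann. Probab.} 41, 3494--3517.

\item Schleimer, S., D. S. Wilkerson, and A. Aiken (2003). Winnowing: local algorithms for document fingerprinting. In \emph{Proc. ACM SIGMOD}, 76--85.

\item Shearer, J. B. (1985). On a problem of Spencer. \emph{Combinatorica} 5, 241--245.

\item Thorisson, H. (2000). \emph{Coupling, Stationarity, and Regeneration}. Springer.

\item Vuillemin, J. (1980). A unifying look at data structures. \emph{Comm. ACM} 23, 229--239.

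\end{list}

\end{document}
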